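\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}{Definition}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\title{Gaussian splitting of denoising autoencoders:\\ what an infinitely deep network discards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The continuous, or infinitely deep, denoising autoencoder (DAE) transports data along the backward heat flow until the flow becomes singular. The same flow is the deterministic sampler of diffusion models. Before the singular time it is a diffeomorphism and loses no information. In this paper, we determine what is lost at the singular time, for an arbitrary terminal distribution on $\RR^m$. No density, moment, manifold or doubling assumption is made. We prove that, given the output, the input is exactly a standard Gaussian vector of some integer dimension, in coordinates that the flow determines up to an orthogonal transformation. Thus the continuous DAE is always a nonlinear version of an orthogonal projection, even for fractal data. The number of discarded dimensions can be read from the Jacobian along a single trajectory. We also prove that deterministic inversion of clean data converges in probability for every distribution, and that it sets the discarded Gaussian vector to zero.
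\end{abstract}

\section{Introduction}
A feature map is characterized by what it keeps and what it forgets. The usual account of the denoising autoencoder (DAE) is that it keeps the position along a data manifold and forgets the noise transverse to it \citep{Vincent2008,Alain2014}. This account presupposes a manifold. A data distribution may instead mix several dimensions, have a fractional dimension, or look different at every scale.

\citet{Sonoda2017} made the question precise by regarding the DAE as a transport map. Their model of an infinitely deep Gaussian DAE, the \emph{continuous DAE}, is the flow $\varphi_t$ of
\begin{align}
\frac{\dd}{\dd t}x(t)=\nabla\log\mu_t(x(t)),\qquad \mu_t=\varphi_{t\sharp}\mu_0, \label{eq:cdae}
\end{align}
along which $\partial_t\mu_t=-\triangle\mu_t$. For Gaussian data, they solved \eqref{eq:cdae} and found a singularity in finite time. At that time, their solution erases the principal components of least variance. Since $\varphi_t$ is invertible at all earlier times, the singular time is the only moment at which a continuous DAE can forget anything.

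We show that the Gaussian example describes the general case. Let $D$ be the limit of $\varphi_t$ at the terminal time. For \emph{every} terminal distribution, the input $\xi\sim\mu_0$ splits as
\begin{align}
\xi\ \longleftrightarrow\ (x,N),\qquad x=D(\xi),\qquad N\mid x\ \sim\ \mathcal N(0,I_{n(x)}), \label{eq:split}
\end{align}
with an integer $n(x)$ between $0$ and $m$. Any atomless distribution becomes Gaussian in suitable measurable coordinates, so the content of \eqref{eq:split} lies in the choice of $N$. It is dictated by the flow: for two typical inputs with the same output,
\begin{align*}
|N(\xi)-N(\xi')|=\lim_t\frac{|\varphi_t(\xi)-\varphi_t(\xi')|}{\sigma_t},
\end{align*}
where $\sigma_t$ is the remaining noise level. In this metric, the forgotten part of the input cannot be a fractal, a discrete label or a half-line. It is a whole Euclidean space with its standard Gaussian measure.

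In Section~\ref{sec:cdae}, we construct $D$ and the metric. In Section~\ref{sec:split}, we state the splitting theorem, apply it to inversion, and outline the proof. In Section~\ref{sec:dim}, we compute $n(x)$. The proofs are in the appendices.

\subsection{A minimum introduction to Gaussian space}
We write $\gamma_n=\mathcal N(0,I_n)$ and $\gamma=\gamma_m$, and use the same letter for the density. The norm of $L^2(\gamma)$ is $\|\cdot\|_\gamma$, and $\bar f=\int f\,\dd\gamma$. Matrices carry the Hilbert--Schmidt norm, and the variance of a vector is the trace of its covariance. If $f=\sum_kf_k$ is the Hermite expansion and $G_1,G_2\sim\gamma$ are jointly Gaussian with correlation $b$, that is, $\EE G_1G_2^\top=bI$, then
\begin{align}
\En(f):=\int|\nabla f|^2\dd\gamma=\sum_kk\|f_k\|_\gamma^2,\qquad \EE f(G_1)\cdot f(G_2)=\sum_kb^k\|f_k\|_\gamma^2 \label{eq:hermite}
\end{align}
\citep[Ch.~1]{Bogachev1998}. In particular, the Poincar\'e inequality $\Var_\gamma f\le\En(f)$ holds, $\En$ is lower semicontinuous, and polynomials are dense in the Sobolev space $H^1(\gamma)$.

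Let $\Lip_q$ be the space of $1$-Lipschitz maps $\RR^m\to\RR^q$. On $\Lip_q$, convergence in $\gamma$-measure, in $L^2(\gamma)$ and locally uniformly are equivalent, and the sets $\{H:|\bar H|\le R\}$ are compact. Let $\Proj_q\subset\Lip_q$ be the compact set of $q\times m$ matrices $P$ with $PP^\top=I_q$.

\subsection{Related works}
The continuous DAE was developed further by \citet{Sonoda2019}. Up to changes of time and scale, it is the heat flow map of \citet{Kim2012}, the probability flow of \citet{Song2021}, and the continuous limit of DDIM \citep{SongMeng2021}. At positive noise, it is well posed for every distribution \citep{Brosse2026}. The terminal map was constructed by \citet{Wan2025} under geometric assumptions that allow submanifolds, and by \citet{Chewi2026} under a second moment assumption. \citet{Cont2026} showed that, for manifold data, the flow cannot remain a regular invertible ambient flow up to the endpoint. For such data, \citet{Stanczuk2024} recovered the intrinsic dimension from the score. \citet{Staniszewski2024} observed that inverted images do not have the prior distribution. These works do not determine the law of the input given the output.

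Several of our tools are known. The monotonicity in Lemma~\ref{lem:basic} comes from the covariance formula for the Hessian of a Gaussian convolution; see \citet{Klartag2021} for related contractions and energy identities. We compare the flow with straight paths by Jensen's inequality, as in \citet{Liu2023}. The averaging operator in Appendix~\ref{app:limit} is modeled on that of \citet{Lytchak2018} for singular Riemannian foliations. The link between estimation error and dimension in Theorem~\ref{thm:geom}(i) follows an idea of \citet{Wu2011}. The main new ingredients are Lemmas~\ref{lem:limit} and~\ref{lem:fold}.

\section{Continuous DAE} \label{sec:cdae}
We parametrize continuous DAEs by their terminal distributions, and measure distances in units of the remaining noise.

\subsection{Terminal distribution}
A nonnegative solution of the heat equation is the Gaussian convolution of a measure \citep{Widder1944,Aronson1968}. Hence the densities of a continuous DAE on $[0,T)$ are $\mu_t=\mu*\mathcal N(0,2(T-t)I)$ for some probability measure $\mu$. By scaling, we take $T=1/2$. From now on, \emph{$\mu$ is an arbitrary Borel probability measure on $\RR^m$}, and
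\begin{align*}
\mu_t=\mu*\mathcal N(0,\sigma_t^2I),\qquad\sigma_t=\sqrt{1-2t}.
\end{align*}

\subsection{Rescaled transport map}
Introduce the time $s\ge0$ by $e^{-s}=\sigma_t$, and put $Z_s=\varphi_t/\sigma_t$. Let $X\sim\mu$ and $G\sim\gamma$ be independent. Let $p_s$ be the density of $Y_s=e^sX+G$, and let $\pi_{s,y}$ be the law of $X$ given $Y_s=y$. Then \eqref{eq:cdae} reads
\begin{align*}
\partial_sZ_s=M_s(Z_s),\qquad Z_0=\mathrm{id},\qquad M_s(y):=y+\nabla\log p_s(y)=\EE[e^sX\mid Y_s=y].
\end{align*}
The matrix $\Sigma_s(y):=\nabla M_s(y)$ is the covariance of $e^sX$, or equivalently of $G$, given $Y_s=y$.

\begin{lem} \label{lem:basic}
\emph{(i)} $Z_s$ is a diffeomorphism of $\RR^m$, $Z_{s\sharp}\mu_0=p_s$, and $\partial_s[\log p_s(Z_s)]=-\tr\Sigma_s(Z_s)$.

\emph{(ii)} $D=\lim_{t\uparrow1/2}\varphi_t$ exists $\mu_0$-a.e., $D_\sharp\mu_0=\mu$, and $\int|Z_s-e^sD|^2\dd\mu_0\le m$.

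\emph{(iii)} For all $\xi,\xi'$, we have $\partial_s|Z_s(\xi)-Z_s(\xi')|^2\ge2\|\pi_{s,Z_s(\xi)}-\pi_{s,Z_s(\xi')}\|_1^2$, where $\|\cdot\|_1$ is the total variation norm.
\end{lem}
The proof is given in Appendix~\ref{app:basic}. By (iii), the following limit is monotone.

\begin{dfn}
The \emph{noise distance} between two inputs is
\begin{align*}
\rho(\xi,\xi')=\lim_{s\to\infty}|Z_s(\xi)-Z_s(\xi')|\ \in\ \big[\,|\xi-\xi'|,\infty\,\big].
\end{align*}
A \emph{leaf} is an equivalence class of the relation $\rho<\infty$.
\end{dfn}

Every leaf embeds isometrically in $\RR^m$. Indeed, fix $\xi_0$ in the leaf and take a pointwise cluster point of $Z_s-Z_s(\xi_0)$ as $s\to\infty$. The embedding is Borel, because it is determined by the distances to finitely many points.

Let $\kappa_x$ be the law of $\xi\sim\mu_0$ given $D(\xi)=x$, and put $\Pi=\int\kappa_x\otimes\kappa_x\,\mu(\dd x)$. By (ii) and monotone convergence,
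\begin{align}
\int\rho^2\dd\Pi=\lim_{s\to\infty}2\int\Var_{\kappa_x}(Z_s)\,\mu(\dd x)\le2m. \label{eq:finite}
\end{align}
Hence, for $\mu$-a.e.\ $x$, the measure $\kappa_x$ is carried by one leaf, which we call $\Lambda_x$. We have $D=x$ on all of $\Lambda_x$.

\subsection{Example: Gaussian data}
In the example of \citet{Sonoda2017}, $\mu_0=\mathcal N(0,\mathrm{diag}[2,1])$ and $\varphi_t(\xi)=(\sqrt{1-t}\,\xi_1,\sqrt{1-2t}\,\xi_2)$. Therefore $D(\xi)=(\xi_1/\sqrt2,0)$. The leaves are the vertical lines, on which $\rho(\xi,\xi')=|\xi_2-\xi_2'|$. The forgotten coordinate $\xi_2$ is standard Gaussian.

\section{Gaussian splitting} \label{sec:split}

\subsection{What the continuous DAE discards}
Our main result determines the leaves together with their measures.

\begin{thm}[Gaussian splitting] \label{thm:main}
Let $\mu$ be any Borel probability measure on $\RR^m$. There are a Borel function $n:\RR^m\to\{0,\dots,m\}$ and maps $\iota_x:\RR^{n(x)}\to\RR^m$, jointly Borel, such that, for $\mu$-a.e.\ $x$, the map $\iota_x$ is a bijection onto $\Lambda_x$ and
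\begin{align*}
\rho(\iota_x(g),\iota_x(g'))=|g-g'|\quad\text{for all }g,g',\qquad\kappa_x=\iota_{x\sharp}\gamma_{n(x)}.
\end{align*}
The integer $n(x)$ is unique, and $\iota_x$ is unique up to an orthogonal transformation of $\RR^{n(x)}$.
\end{thm}

The proof is given in Appendix~\ref{app:main}. Setting $N(\xi)=\iota_{D(\xi)}^{-1}(\xi)$ gives \eqref{eq:split}. If $n$ is constant, then the feature $D(\xi)$ and the discarded vector $N(\xi)$ are independent. Since $\rho$ dominates the Euclidean distance, $\iota_x$ is $1$-Lipschitz in the usual sense. Hence $\kappa_x$ inherits the Gaussian Poincar\'e, logarithmic Sobolev and concentration inequalities, with constants that depend on neither $\mu$ nor $m$.

The theorem also applies to generation from pure noise. If $\mu$ has a first moment, then $M_s$ and $\Sigma_s$ are $O(e^s)$ locally uniformly as $s\to-\infty$, so the flow can be started from $\gamma$ at $s=-\infty$. The map from time $-\infty$ to time $0$ is continuous and does not decrease distances, and is therefore a homeomorphism of $\RR^m$. Thus the Gaussian seed of a diffusion model splits in the same way.

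\subsection{Inversion of the continuous DAE}
Inversion runs the flow in reverse from a data point. We may start at the point itself or add a little noise first. Both procedures are described by one theorem.

\begin{thm} \label{thm:inv}
For every $\mu$, as $t\uparrow1/2$,
\begin{align*}
\min_{P\in\Proj_{n(x)}}\int\big|\varphi_t^{-1}(x+\sigma_tg)-\iota_x(Pg)\big|^2\gamma(\dd g)\longrightarrow0\quad\text{in $\mu$-probability.}
\end{align*}
In particular, $\varphi_t^{-1}(x)\to c(x):=\iota_x(0)$, and the law of $\varphi_t^{-1}(x+\sigma_tG)$ tends weakly to $\kappa_x$, both in $\mu$-probability.
\end{thm}

The proof is also in Appendix~\ref{app:main}. The deterministic inverse $c$ always exists and reconstructs the data exactly, since $D(c(x))=x$. However, it returns $N=0$ in place of a Gaussian sample. The measures $c_\sharp\mu$ and $\mu_0$ agree over $\{n=0\}$ and are mutually singular over $\{n\ge1\}$, so
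\begin{align*}
\sup_B|c_\sharp\mu(B)-\mu_0(B)|=\mu(n\ge1).
\end{align*}
This mismatch occurs with the exact score and an exact solver.

\subsection{Outline of the proof}
We study the random maps
\begin{align*}
F_s(g):=Z_s^{-1}(e^sX+g)=\varphi_t^{-1}(X+\sigma_tg).
\end{align*}
By Lemma~\ref{lem:basic}, $F_s\in\Lip_m$ and $F_s(G)\sim\mu_0$. Hence $(X,F_s)$ is tight. We call $(X,F)$ a \emph{limit} if it is the limit in law along some sequence $s_j\to\infty$. The first step shows that every leaf has a center.

\begin{lem} \label{lem:limit}
There are Borel functions $c$ and $n$ such that every limit has the following properties almost surely. The map $F$ is $1$-Lipschitz from $\RR^m$ into $(\Lambda_X,\rho)$, $F_\sharp\gamma=\kappa_X$, and
\begin{align*}
\rho(F(g),c(X))=|Qg|\quad\text{for all }g,
\end{align*}
where $Q$ is an orthogonal projection of rank $n(X)$.
\end{lem}

The proof is given in Appendix~\ref{app:limit}. This lemma still allows a \emph{fold}, such as $g\mapsto|Qg|$, whose image is a half-line with a chi distribution. The next lemma says that a fold into $\RR^q$ cannot be close to a linear map.

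\begin{lem} \label{lem:cone}
Let $H\in\Lip_l$ satisfy $|H(g)|=|Qg|$ for an orthogonal projection $Q$ of rank $q$. Then $H=H\circ Q$, $H(ag)=aH(g)$ for $a\ge0$, and $\bar H\cdot H\ge0$. If $\bar H=0$, then $H$ is linear. If $l=q$ and $\bar H\ne0$, then $|\bar H|>1/(q+1)$.
\end{lem}

It remains to show that the flow does not cross this gap. For a general measure, Lemma~\ref{lem:limit} describes most data points at each late time. It does not describe one data point at all late times, and a crossing could occur at an exceptional time. The following estimate excludes this. We write $d(H)$ for the $L^2(\gamma)$-distance from $H\in\Lip_q$ to $\Proj_q$.

\begin{lem}[No folding] \label{lem:fold}
For $1\le q\le m$ and $\eps>0$, there is $\delta>0$ with the following property. Let $r\ge0$, $h\in\Lip_q$ and $u_s=h\circ Z_r\circ F_s$. If $\int_r^\infty\EE(\partial_s|u_s(G)|)^2\dd s\le\delta$, then
\begin{align*}
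\PP(d(u_s)\le\eps)\ \ge\ \PP(d(u_r)\le\delta)-\eps\qquad\text{for all }s\ge r.
\end{align*}
\end{lem}

Lemmas~\ref{lem:cone} and~\ref{lem:fold} are proved in Appendix~\ref{app:fold}. The hypothesis bounds only the \emph{square} of a derivative on an infinite interval, as one would for a martingale. Although $u_s$ is not a martingale, its derivative is orthogonal to suitably delayed copies of $u$, and this suffices.

\section{Number of discarded dimensions} \label{sec:dim}
The integer $n$ is defined through a conditional distribution, but one trajectory determines it.

\begin{thm} \label{thm:jac}
For every $\mu$ and $\mu_0$-a.e.\ $\xi$, the singular values of $\nabla\varphi_t(\xi)/\sigma_t$ are nondecreasing in $t$. Exactly $n(D(\xi))$ of them stay bounded as $t\uparrow1/2$.
\end{thm}

To evaluate $n$ in examples, we add two simpler bounds. Let $\underline{\dim}_\mu(x)=\liminf_{a\downarrow0}\log\mu(\mathbb B(x,a))/\log a$ be the lower local dimension, where $\mathbb B(x,a)$ is the Euclidean ball.

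\begin{thm} \label{thm:geom}
\emph{(i)} $n(x)\le m-\underline{\dim}_\mu(x)$ for $\mu$-a.e.\ $x$.

\emph{(ii)} If $\mathcal M$ is a $C^2$ submanifold of dimension $k$, then $n(x)\ge m-k$ for $\mu$-a.e.\ $x\in\mathcal M$.
\end{thm}

The proofs are given in Appendices~\ref{app:jac} and~\ref{app:geom}.

\subsection{Example: Unions of manifolds}
Let $\mu=\sum_i\nu_i$, where $\nu_i$ has an arbitrary density on a $C^2$ submanifold of dimension $k_i$. The manifolds may intersect or accumulate. By the differentiation theorem for Radon measures, $\underline{\dim}_\mu=k_i$ at $\nu_i$-a.e.\ point, and so $n=m-k_i$ there. This recovers the manifold interpretation of the DAE. In particular, for a finite data set, the inputs sent to any one data point form a copy of $(\RR^m,\gamma)$, up to a null set.

\subsection{Example: Fractal data}
Because $n$ is an integer, $\underline{\dim}_\mu>m-1$ forces $n=0$. A deficit of less than one dimension causes no loss of information.

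A large deficit need not cause a loss either. If $m=1$, then $D$ is monotone, so $n=1$ at atoms and $n=0$ almost everywhere else. For a product measure, the flow acts on each coordinate separately. Hence a product of $j<m$ Dirac masses and $m-j$ Cantor measures has $n=j$, while its dimension can be any number in $(0,m-j)$. For $j=0$, the DAE maps a smooth density onto a Cantor dust of arbitrarily small dimension, and is injective outside a null set.

\section{Discussion}
We determined the information that a continuous DAE forgets at its singular time. For every terminal distribution, it is a standard Gaussian vector in the metric of the flow. Its dimension is the number of directions in which the Jacobian contracts as fast as the noise level. Deterministic inversion replaces this vector by zero, and noisy inversion resamples it.

Our results concern the flow \eqref{eq:cdae} with the exact score. We make no claim about trained networks, or about the convergence of finite compositions of DAEs to this flow. The proof uses compactness and gives no rate. We do not know whether the convergence in Theorem~\ref{thm:inv} always holds almost everywhere. We also leave open a description of $n(x)$ that is valid for every $\mu$ and does not refer to the flow.

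\appendix

\section{Proof of Lemma~\ref{lem:basic} and two auxiliary lemmas} \label{app:basic}

(i) The function $p_s(y)$ is smooth and positive. Choose $R$ with $\mu(\mathbb B(0,R))\ge1/2$. Since $M_s(y)-y=-\EE[G\mid Y_s=y]$, Jensen's inequality gives
\begin{align*}
e^{|M_s(y)-y|^2/2}\le\EE[e^{|G|^2/2}\mid Y_s=y]=\frac{(2\pi)^{-m/2}}{p_s(y)}\le2e^{(|y|+e^sR)^2/2}.
\end{align*}
Thus $M_s$ has linear growth, locally uniformly in $s$, and generates a flow of diffeomorphisms. Differentiation under the integral gives $\partial_sp_s+\nabla\cdot(p_sM_s)=0$, which implies the other two claims.

(ii) We have $\partial_s(e^{-s}Z_s)=e^{-s}(M_s(Z_s)-Z_s)$. Its norm in $L^2(\mu_0)$ is at most $e^{-s}\sqrt m$. Integrating over $[s,\infty)$ gives the existence of $D$ and the bound. The law of $e^{-s}Z_s$ is that of $X+e^{-s}G$, so $D_\sharp\mu_0=\mu$.

(iii) The logarithm of $\dd\pi_{s,y}/\dd\pi_{s,y'}$ at $x$ is $e^sx\cdot(y-y')$ plus a constant. By Pinsker's inequality,
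\begin{align*}
(M_s(y)-M_s(y'))\cdot(y-y')=\mathrm{KL}(\pi_{s,y}\|\pi_{s,y'})+\mathrm{KL}(\pi_{s,y'}\|\pi_{s,y})\ge\|\pi_{s,y}-\pi_{s,y'}\|_1^2.
\end{align*}
The derivative in (iii) is twice the left side at $y=Z_s(\xi)$, $y'=Z_s(\xi')$. \qed

\medskip
Below, a dot denotes $\partial_s$, and $\|\cdot\|_2$ is the $L^2$ norm with respect to all the randomness.

\begin{lem} \label{lem:energy}
Let $f\in\Lip_q$, $r\ge0$, and $u_s=f\circ Z_r\circ F_s$ for $s\ge r$. Then $u_s(g)=f_s(e^sX+g)$ with a deterministic $f_s\in\Lip_q$. The path $s\mapsto u_s(G)$ is locally Lipschitz, and
\begin{align}
&\EE[\dot u_s(G)\mid Y_s]=0,\qquad\|\dot u_s(G)\|_2\le\sqrt m\qquad\text{for a.e.\ }s, \label{eq:orth}\\
&2\int_r^s\|\dot u_a(G)\|_2^2\,\dd a=\EE\En(u_r)-\EE\En(u_s)\le q. \label{eq:energy}
\end{align}
\end{lem}
\begin{proof}
The map $Z_r\circ Z_s^{-1}$ is $1$-Lipschitz by Lemma~\ref{lem:basic}(iii). Put $f_s=f\circ Z_r\circ Z_s^{-1}$. The path $Z_r(Z_s^{-1}(Y_s))$ is smooth, and it has density $p_r$ at each time. By Rademacher's and Fubini's theorems, the chain rule applies almost surely for a.e.\ $s$, and gives
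\begin{align*}
\dot u_s(G)=\nabla f_s(Y_s)\,(e^sX-M_s(Y_s)).
\end{align*}
The last factor equals $\EE[G\mid Y_s]-G$. Given $Y_s$, it has mean zero and covariance $\Sigma_s(Y_s)$. This proves \eqref{eq:orth}. For a.e.\ $\xi$, the matrix $W_s=\nabla f_s(Z_s(\xi))$ solves $\dot W_s=-W_s\Sigma_s(Z_s(\xi))$, so $\partial_s|W_s|^2=-2\tr(W_s\Sigma_sW_s^\top)$. Integration in $\xi$ and $s$ gives \eqref{eq:energy}.
\end{proof}

\begin{lem} \label{lem:lusin}
Let $(U_j,V_j)\to(U,V)$ in law in Polish spaces, and let all $U_j$ have the same law. Then $(b(U_j),U_j,V_j)\to(b(U),U,V)$ in law for every Borel map $b$ into a Polish space.
\end{lem}
\begin{proof}
By Lusin's theorem, $b$ is continuous on a closed set $S$ with $\PP(U\notin S)\le\eps$. For a bounded continuous $\phi$, extend $\phi(b(u),u,v)$ continuously from $\{u\in S\}$, with the same bound. This changes all expectations by at most $2\eps\sup|\phi|$.
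\end{proof}

By Lemma~\ref{lem:basic}(ii), $D(F_s(G))\to X$ in probability, and both variables have law $\mu$. Applying Lemma~\ref{lem:lusin} to each of them, we get, for every Borel function $b$,
\begin{align}
b(D(F_s(G)))-b(X)\to0\quad\text{in probability.} \label{eq:borel}
\end{align}

\section{Proof of Lemma~\ref{lem:limit}} \label{app:limit}

\emph{Step 1: an exchangeable pair.}
Given $(X,G)$, put $\xi=F_s(G)$, draw $\xi'$ from $\kappa_{D(\xi)}$, and set $G'_s=Z_s(\xi')-e^sX$. Then $F_s(G'_s)=\xi'$ and $|G-G'_s|\le\rho(\xi,\xi')$. The pair $(\xi,\xi')$ has the symmetric law $\Pi$, and the law of $X$ given this pair is $\pi_{s,Z_s(\xi)}$. Therefore, exchanging $G$ and $G'_s$ changes the law of $(X,F_s,G,G'_s)$ by at most
\begin{align*}
\delta_s=\int\|\pi_{s,Z_s(\xi)}-\pi_{s,Z_s(\xi')}\|_1\,\dd\Pi
\end{align*}
in total variation norm. By Lemma~\ref{lem:basic}(iii) and \eqref{eq:finite}, $\int_0^\infty\delta_s^2\dd s\le m$.

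Let $(X,F)$ be the limit along $s_j$. We can move each $s_j$ by $o(1)$ so that $\delta_{s_j}\to0$. This does not change the limit, because $\|\dot F_s(G)\|_2\le\sqrt m$ by \eqref{eq:orth}. Along a subsequence, $(X,F_{s_j},G,G'_{s_j})$ converges in law to some $(X,F,G,G')$. The limit has the following properties.
\begin{itemize}
\item[(a)] Given $(X,F)$, the pair $(G,G')$ is exchangeable and $G\sim\gamma$.
\item[(b)] Given $(X,F,G)$, the point $F(G')$ has law $\kappa_X$.
\item[(c)] $\rho(F(g),F(g'))\le|g-g'|$ for all $g,g'$.
\item[(d)] $\rho(F(G),F(G'))=|G-G'|$ almost surely.
\end{itemize}
Property (a) follows from $\delta_{s_j}\to0$. For (b), let $\phi$ be bounded and continuous, and put $b(x)=\int\phi\,\dd\kappa_x$. Then $\EE[\phi(F_s(G'_s))\mid X,G]=b(D(F_s(G)))$, and we pass to the limit by \eqref{eq:borel} and Lemma~\ref{lem:lusin}. Property (c) holds because $Z_r\circ F_s\in\Lip_m$ for $s\ge r$, and hence $Z_r\circ F\in\Lip_m$ for all $r$.

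By (a) and (b), $F_\sharp\gamma=\kappa_X$ and $(F(G),F(G'))\sim\Pi$. By (c), $F$ takes its values in $\Lambda_X$. Fatou's lemma gives
\begin{align*}
\EE|G-G'|^2\le\int\rho^2\dd\Pi=\EE\rho(F(G),F(G'))^2<\infty.
\end{align*}
Together with (c), this proves (d).

\medskip
\emph{Step 2: averaging.}
Condition on $(X,F)$, and embed $\Lambda_X$ isometrically in a Euclidean space. Identify the affine hull of the range of $F$ with $\RR^l$, so that $F\in\Lip_l$. Put $J=\nabla F(G)$. By (d), $F$ is an affine isometry on the segment $[G,G']$, so $J(G'-G)=F(G')-F(G)$. A contraction $J$ with $|Jv|=|v|$ satisfies $J^\top Jv=v$. Hence
\begin{align}
G'=G+J^\top(F(G')-F(G)). \label{eq:section}
\end{align}
Thus $JJ^\top$ fixes $F(G')-F(G)$. By (b), $F(G')$ is independent of $G$, and its support affinely spans $\RR^l$. It follows that $JJ^\top=I_l$ almost surely.

Let $\mathcal A$ be the orthogonal projection of $L^2(\gamma)$ onto the functions of $F$. For a polynomial $\phi$, define the polynomial
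\begin{align*}
\hat\phi(k)=\EE\,\phi\big(G+J^\top(k-F(G))\big),\qquad k\in\RR^l.
\end{align*}
By \eqref{eq:section} and independence, $\EE[\phi(G')\mid F(G')]=\hat\phi(F(G'))$. Since $G'\sim\gamma$, this means that $\mathcal A\phi=\hat\phi\circ F$. In the same way, $\nabla\hat\phi(F(G'))=\EE[J\nabla\phi(G')\mid F(G')]$, and so
\begin{align*}
\En(\mathcal A\phi)\le\EE|\nabla\hat\phi(F(G'))|^2\le\En(\phi).
\end{align*}
By density, $\mathcal A$ is an idempotent contraction of the Hilbert space $H^1(\gamma)$, and hence is self-adjoint there. It is also self-adjoint in $L^2(\gamma)$, so it is symmetric for the bilinear form $\En$.

Take $\phi(g)=|g|^2-m$. For every $\psi\in H^1(\gamma)$,
\begin{align*}
\En(\mathcal A\phi,\psi)=\En(\phi,\mathcal A\psi)=2\langle\phi,\mathcal A\psi\rangle_\gamma=2\langle\mathcal A\phi,\psi\rangle_\gamma.
\end{align*}
Thus $\mathcal A\phi$ has only a second Hermite component. On the other hand, $JJ^\top=I_l$ gives $\hat\phi(k)=|k-c|^2+\text{const}$ for some $c\in\RR^l$. Consequently,
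\begin{align*}
|F(g)-c|^2=g^\top Sg+a
\end{align*}
for a symmetric matrix $S$ and a constant $a$. Differentiating gives $J^\top(F(G)-c)=SG$. Taking norms, we find $|Sg|^2=g^\top Sg+a$ for a.e.\ $g$. Hence $a=0$ and $S^2=S$. So $Q=S$ is an orthogonal projection, $c=F(0)$, and $|F(g)-c|=|Qg|$.

\medskip
\emph{Step 3: the center depends only on $x$.}
Suppose that $F$ and $F'$ both have the properties just proved for the same $\kappa_x$, with centers $c$ and $c'=c+v$. We work in one embedding of $\Lambda_x$ and apply Lemma~\ref{lem:cone}, whose proof is independent, to $F-c$ and $F'-c'$. Both ranges are closed, so they equal the support $K$ of $\kappa_x$. If $\bar k$ is the mean of $\kappa_x$, then $(k-c)\cdot(\bar k-c)\ge0$ for all $k\in K$.

The set $K$ is a cone with apex $c'$ and contains $c$. It therefore contains both $c+v$ and $c-v$, and so $v\cdot(\bar k-c)=0$. By symmetry, $v\cdot(\bar k-c')=0$. Subtracting gives $v=0$.

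Hence the law of $F(0)$ given $X$ is a point mass at a Borel function $c(X)$, which does not depend on the limit. Finally, $\rank Q=\int\rho(\xi,c(X))^2\kappa_X(\dd\xi)=:n(X)$. \qed

\section{Proofs of Lemmas~\ref{lem:cone} and~\ref{lem:fold}} \label{app:fold}

\subsection{Proof of Lemma~\ref{lem:cone}}
The Lipschitz condition says that
\begin{align}
2H(g)\cdot H(g')\ge|Qg|^2+|Qg'|^2-|g-g'|^2. \label{eq:polar}
\end{align}
For $g=Qg$ and $g'=ag$ with $a\ge0$, this forces equality in the Cauchy--Schwarz inequality, so $H(ag)=aH(g)$. Now let $g$ be arbitrary and $g'=Qg'$. Replace $g'$ by $ag'$ in \eqref{eq:polar}, divide by $a$, and let $a\to\infty$. We get $H(g)\cdot H(g')\ge g\cdot g'$. The choice $g'=Qg$ yields $H(g)=H(Qg)$. Thus $H$ is positively homogeneous, and
\begin{align*}
H(g)\cdot H(g')-Qg\cdot Qg'\ge0\qquad\text{for all }g,g'.
\end{align*}
Integration in $g'$ gives $\bar H\cdot H\ge0$. The double integral of the left side is $|\bar H|^2$. If $\bar H=0$, then the left side vanishes identically, and $H$ is linear.

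Suppose that $l=q$ and $\bar H\ne0$. Choose the first coordinate axis along $\bar H$. Then $H_1\ge0$, and the other components have mean zero. By the Poincar\'e inequality, each of them has second moment at most one. Since $\|H\|_\gamma^2=q$, we get $\|H_1\|_\gamma\ge1$. H\"older's inequality gives
\begin{align*}
1\le\Big(\int H_1^2\dd\gamma\Big)^3\le\Big(\int H_1\dd\gamma\Big)^2\int H_1^4\dd\gamma\le|\bar H|^2q(q+2).
\end{align*}
Hence $|\bar H|>1/(q+1)$. \qed

\subsection{Proof of Lemma~\ref{lem:fold}}
Put $\alpha=1/(q+1)$. We may assume that $\eps\le\alpha$.

\medskip
\emph{Step 1: a test functional.}
A \emph{statistic} is a function on $\Lip_q$ of the form
\begin{align*}
\theta(H)=\EE\,\phi(|H(G_1)|,|H(G_2)|),
\end{align*}
where $\phi\in C_c^\infty(\RR^2)$ is symmetric and $G_1,G_2\sim\gamma$ have correlation $b\in(0,1)$. Each statistic is Lipschitz for $\|\cdot\|_\gamma$, and takes a constant value $\theta^*$ on $\Proj_q$.

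Suppose that $\theta(H)=\theta^*$ for all statistics. Then, for every $b$, the pair $(|H(G_1)|,|H(G_2)|)$ has the same law as it has for a matrix in $\Proj_q$. Thus $|H|^2$ has mean $q$, and the covariance of $|H(G_1)|^2$ and $|H(G_2)|^2$ is $2qb^2$. By \eqref{eq:hermite},
\begin{align*}
|H(g)|^2=q+g^\top Sg-\tr S,\qquad\tr S^2=q,
\end{align*}
with $S$ symmetric. Since $0\le|H(g)|\le|H(0)|+|g|$, we have $0\le S\le I$. Setting $g=0$ gives $\tr S\le q$. Hence $S$ is a projection of rank $q$, and $|H(g)|=|Sg|$. By Lemma~\ref{lem:cone}, either $H\in\Proj_q$ or $|\bar H|>\alpha$.

It follows that, at each point of the compact set
\begin{align*}
\mathcal K=\{H\in\Lip_q:|\bar H|\le\alpha,\ d(H)\ge\eps/2\},
\end{align*}
some statistic differs from its value on $\Proj_q$. By compactness, there is a finite vector of statistics $\Theta=(\theta_1,\dots,\theta_k)$, with data $(\phi_i,b_i)$, such that $\Theta^*\notin\Theta(\mathcal K)$. Choose $\chi\in C_c^\infty(\RR^k;[0,1])$ with $\chi(\Theta^*)=1$ and $\chi=0$ on $\Theta(\mathcal K)$. Choose $\omega\in C_c^\infty(\RR^q;[0,1])$ with $\omega(a)=1$ for $|a|\le\alpha/2$ and $\omega(a)=0$ for $|a|\ge\alpha$. Define
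\begin{align*}
\Psi(H)=\omega(\bar H)\,\chi(\Theta(H)).
\end{align*}
Then $\Psi=1$ on $\Proj_q$, and $\Psi=0$ where $d\ge\eps/2$. If $\nabla\omega(\bar H)\ne0$, then $|\bar H|\le\alpha$ and $d(H)\ge|\bar H|\ge\eps/2$, so $H\in\mathcal K$. Therefore
\begin{align}
\nabla\omega(\bar H)\,\chi(\Theta(H))=0\qquad\text{for all }H\in\Lip_q. \label{eq:cancel}
\end{align}
Thus the derivative of $\Psi$ along a path involves only the derivative of $|H|$.

\medskip
\emph{Step 2: a small common noise.}
Choose $\delta_0\in(0,\eps/2)$ such that $\Psi\ge1-\eps/4$ where $d\le2\delta_0$. Let $G_0\sim\gamma$ be independent of $X$, and put
\begin{align*}
H_s(g)=u_s\big(\sqrt\lambda\,G_0+\sqrt{1-\lambda}\,g\big).
\end{align*}
Then $H_s\in\Lip_q$ and $\|H_s-u_s\|_\gamma\le\sqrt\lambda|G_0|+\lambda\sqrt m$. Fix $\lambda\in(0,1)$ so small that this bound exceeds $\delta_0$ with probability at most $\eps/4$. We obtain
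\begin{align}
\EE\Psi(H_r)\ge\PP(d(u_r)\le\delta_0)-\eps/2,\qquad\EE\Psi(H_s)\le\PP(d(u_s)\le\eps)+\eps/4. \label{eq:ends}
\end{align}

\emph{Step 3: delayed orthogonality.}
Write $w_s=|u_s|$ and $\beta_s^i=\omega(\bar H_s)\,\partial_i\chi(\Theta(H_s))$. The coefficient $\beta^i_s$ is a bounded Lipschitz function of $H_s$. By Lemma~\ref{lem:energy}, it is a deterministic function of $e^sX+\sqrt\lambda G_0$.

For each $i$, take $G_1,G_2$ with correlation $b_i$, independent of $(X,G_0)$. Put $V_j=\sqrt\lambda G_0+\sqrt{1-\lambda}G_j$, suppressing the index $i$. By Lemma~\ref{lem:energy}, the path $H_s$ is almost surely locally absolutely continuous in $L^2(\gamma)$. Using \eqref{eq:cancel} and the symmetry of $\phi_i$, we get
\begin{align}
\frac{\dd}{\dd s}\EE\Psi(H_s)=2\sum_i\EE\Big[\beta_s^i\;\partial_1\phi_i\big(w_s(V_1),w_s(V_2)\big)\;\dot w_s(V_1)\Big]. \label{eq:drift}
\end{align}

The vectors $V_1,V_2\sim\gamma$ have correlation $\lambda_i=\lambda+(1-\lambda)b_i$. Gaussian regression gives
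\begin{align*}
\sqrt\lambda G_0=\lambda V_1+U_0,\qquad V_2=\lambda_iV_1+U_2,
\end{align*}
where $(U_0,U_2)$ is independent of $(X,V_1)$. Put $\tau=\log(1/\lambda)$, $\tau_i=\log(1/\lambda_i)\le\tau$ and $Y=e^sX+V_1$. Then
\begin{align*}
e^{s-\tau}X+\sqrt\lambda G_0=\lambda Y+U_0,\qquad e^{s-\tau_i}X+V_2=\lambda_iY+U_2.
\end{align*}
Hence, for $s\ge r+\tau$, the delayed coefficient
\begin{align*}
\beta^i_{s-\tau}\;\partial_1\phi_i\big(w_s(V_1),w_{s-\tau_i}(V_2)\big)
\end{align*}
is a function of $(Y,U_0,U_2)$. By \eqref{eq:orth} with $f=|h|$, it is orthogonal to $\dot w_s(V_1)$. We may therefore subtract it from the coefficient in \eqref{eq:drift}. The difference has $L^2$ norm at most $C\int_{s-\tau}^s\|\dot u_a(G)\|_2\dd a$, where $C$ denotes constants that depend only on $m,q,\eps$. Thus
\begin{align*}
\Big|\frac{\dd}{\dd s}\EE\Psi(H_s)\Big|\le C\|\dot w_s(G)\|_2\int_{s-\tau}^s\|\dot u_a(G)\|_2\,\dd a\qquad(s\ge r+\tau).
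\end{align*}
On $[r,r+\tau]$, we use the direct bound $C\|\dot w_s(G)\|_2$. The Cauchy--Schwarz and Young inequalities, the hypothesis and \eqref{eq:energy} now give
\begin{align*}
\sup_{s\ge r}|\EE\Psi(H_s)-\EE\Psi(H_r)|\le C\sqrt\delta\,\big(\sqrt\tau+\tau\sqrt{q/2}\big).
\end{align*}
Choose $\delta\le\delta_0$ so that the right side is at most $\eps/4$, and combine this with \eqref{eq:ends}. \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:inv}} \label{app:main}
Let $c$ and $n$ be as in Lemma~\ref{lem:limit}. We first prove that every limit satisfies, almost surely,
\begin{align}
\rho(F(g),F(g'))=|Q(g-g')|\qquad\text{for all }g,g'. \label{eq:flat}
\end{align}
This is clear on $\{n(X)=0\}$. Fix $q\ge1$ and put $A=\{n=q\}$. Let $\Proj(x)=\Proj_q$ for $x\in A$, and let $\Proj(x)$ consist of the zero $q\times m$ matrix otherwise.

\medskip
\emph{Step 1: the distance to the center.}
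Define $\varrho(\xi)=\ind_A(D(\xi))\,\rho(\xi,c(D(\xi)))$, which is finite $\mu_0$-a.e. Put
\begin{align*}
\mathrm{err}_s(X)=\min_{P\in\Proj(X)}\int1\wedge\big|\varrho(F_s(g))-|Pg|\big|\,\gamma(\dd g).
\end{align*}
We claim that $\EE\,\mathrm{err}_s(X)\to0$. For every limit, the same expression with $F$ in place of $F_s$ vanishes, by Lemma~\ref{lem:limit}. Replace $\varrho$ by a continuous function that agrees with it outside a set of $\mu_0$-measure $\eps$. Since $F_s(G)$ and $F(G)$ have law $\mu_0$, each expectation changes by at most $\eps$. After this replacement, the expression is a bounded continuous function of $(\ind_A(X),F_s)$. The claim follows from tightness and Lemma~\ref{lem:lusin}.

\medskip
\emph{Step 2: linear coordinates at one scale.}
We construct $h_r\in\Lip_q$ and Borel maps $x\mapsto P_r(x)\in\Proj(x)$ such that, as $r\to\infty$,
\begin{align}
&\|h_r(e^rX+\cdot)-P_r(X)\|_\gamma\to0\ \text{ in probability},\qquad\PP\big(\nabla h_r(Y_r)=P_r(X)\big)\to1, \label{eq:h}\\
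&\varrho(F_r(G))-|P_r(X)G|\to0\ \text{ in probability}. \label{eq:radial}
\end{align}
Choose $\eps_r\to0$ with $\PP(\mathrm{err}_r(X)>\eps_r)\to0$. Call $x$ \emph{good} if $\mathrm{err}_r(x)\le\eps_r$, and let $P^x$ be a minimizer in the definition of $\mathrm{err}_r(x)$.

Fix $R>4$ and tile $\RR^m$ by cubes of side $R^2$. By averaging over translations, we can place the tiling so that $e^rX$ is within $2R$ of a face with probability at most $4m/R$. The \emph{core} of a cube consists of its points at distance at least $R$ from its faces. In each cube $I$ that contains $e^rx$ for some good $x$, choose one such point $x_I$ and put $P_I=P^{x_I}$. On the core of $I$, let $h_r(y)$ be the projection of $P_I(y-e^rx_I)$ onto the closed ball of radius $R$ about the origin. On the remaining cores, put $h_r=0$ and $P_I=0$. Distinct cores are at least $2R$ apart, so $h_r$ is $1$-Lipschitz on their union. By Kirszbraun's theorem, it extends to an element of $\Lip_q$.

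Let $x$ be good with $e^rx\in I$, and put $\Delta=e^r(x-x_I)$. The function $\varrho(Z_r^{-1}(e^rx+g))$ is close to both $|P^xg|$ and $|P_I(g+\Delta)|$. More precisely,
\begin{align*}
\int\Big(1\wedge\big||P^xg|-|P_I(g+\Delta)|\big|\Big)\min\{\gamma(g),\gamma(g+\Delta)\}\,\dd g\le2\eps_r.
\end{align*}
The left side is continuous in $(P^x,P_I,\Delta)$, which ranges over a compact set for fixed $R$. It vanishes only if $P_I\Delta=0$ and $P_I^\top P_I=(P^x)^\top P^x$. Hence both equalities hold up to $o(1)$, uniformly over good $x$. In particular, $P_I\in\Proj(x)$ for large $r$. If $e^rx$ is also more than $2R$ from the faces, then for large $r$,
\begin{align*}
h_r(e^rx+g)=P_Ig+P_I\Delta\qquad\text{for }|g|\le R/2.
\end{align*}
For $e^rx\in I$, set $P_r(x)=P_I$ if $P_I\in\Proj(x)$, and use a fixed element of $\Proj(x)$ otherwise. Letting $R\to\infty$ sufficiently slowly with $r$ gives \eqref{eq:h} and \eqref{eq:radial}.

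\medskip
\emph{Step 3: the norm loses little energy.}
Put $u_s^r=h_r\circ Z_r\circ F_s$. By \eqref{eq:h} and \eqref{eq:radial}, $|h_r\circ Z_r|-\varrho\to0$ in $\mu_0$-probability. Since $F_s(G)\sim\mu_0$ for every $s$, we can apply \eqref{eq:radial} again at time $s$. This gives
\begin{align}
|u_s^r(G)|-|P_s(X)G|\to0\quad\text{in probability as }r\to\infty,\text{ uniformly in }s\ge r. \label{eq:unif}
\end{align}
The energy $\En$ is lower semicontinuous on $\Lip_1$, and equals one on the compact set of maps $g\mapsto|Pg|$ with $P\in\Proj_q$. Thus $\inf_{s\ge r}\EE\En(|u_s^r|)\ge\mu(A)-o(1)$. On the other hand, the gradient of $|h_r|$ has norm at most one and vanishes where $\nabla h_r=0$. So $\EE\En(|u_r^r|)\le\mu(A)+o(1)$ by \eqref{eq:h}. Now \eqref{eq:energy} with $f=|h_r|$ gives
\begin{align*}
\int_r^\infty\EE\big(\partial_s|u_s^r(G)|\big)^2\dd s\to0.
\end{align*}

\emph{Step 4: flatness.}
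Fix $\eps\in(0,1)$. By Lemma~\ref{lem:fold} and \eqref{eq:h},
\begin{align*}
\inf_{s\ge r}\PP(d(u_s^r)\le\eps)\ge\mu(A)-\eps-o(1).
\end{align*}
On $\{X\notin A\}$, \eqref{eq:unif} shows that $d(u_s^r)\to\sqrt q$ in probability, uniformly in $s$. Hence, for some $r$ and all $s\ge r$,
\begin{align*}
\PP\big(X\in A,\ h_r\circ Z_r\circ F_s\in\Lip_q,\ d(h_r\circ Z_r\circ F_s)\le\eps\big)\ge\mu(A)-2\eps.
\end{align*}
The condition on $F_s$ is closed. By Lemma~\ref{lem:lusin}, the same inequality holds for every limit $F$.

On this event, embed the leaf in a Euclidean space and put $H=F-c(X)$ there. Since $h_r\circ Z_r$ is $1$-Lipschitz for $\rho$,
\begin{align*}
(\sqrt q-\eps)^2\le\Var_\gamma(h_r\circ Z_r\circ F)\le\Var_\gamma H=q-|\bar H|^2.
\end{align*}
Letting $\eps\to0$, we find that $\bar H=0$ almost surely on $\{X\in A\}$. By Lemma~\ref{lem:cone}, $H$ is linear. This proves \eqref{eq:flat}.

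\medskip
\emph{Step 5: conclusion.}
Take one limit, and realize $F$ as a Borel function of $X$ and an independent uniform variable. Fixing a typical value of that variable gives a Borel map $x\mapsto F^x\in\Lip_m$ that satisfies Lemma~\ref{lem:limit} and \eqref{eq:flat} for $\mu$-a.e.\ $x$. Its projection $Q_x$ is Borel by \eqref{eq:flat}. The Gram--Schmidt process gives a Borel choice of linear isometries $O_x$ from $\RR^{n(x)}$ onto the range of $Q_x$. Put $\iota_x=F^x\circ O_x$.

Then $\iota_x$ is an isometry into $(\Lambda_x,\rho)$, $\iota_x(0)=c(x)$, and $\iota_{x\sharp}\gamma_{n(x)}=\kappa_x$. Its range is complete, and hence is the $\rho$-support of $\kappa_x$. Two such maps differ by a Euclidean isometry that preserves the standard Gaussian measure. This proves the uniqueness statement.

It also shows that every limit $F$ belongs to $\{\iota_X\circ P:P\in\Proj_{n(X)}\}$. This set is the orbit of $F^X$ under the orthogonal group of $\RR^m$. The distance from $F_s$ to the orbit is a continuous function of $(F^X,F_s)$. By tightness and Lemma~\ref{lem:lusin}, it tends to zero in probability. This proves Theorem~\ref{thm:inv}.

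It remains to show that $\iota_x$ is onto $\Lambda_x$. Choose $s_j\to\infty$ along which the convergence in Theorem~\ref{thm:inv} holds for a.e.\ $x$. By Lemma~\ref{lem:basic}(ii) and Fatou's lemma, $\liminf_j|Z_{s_j}(\xi)-e^{s_j}D(\xi)|<\infty$ for a.e.\ $\xi$. If one point of a leaf has this property, then all its points do. Thus, for a.e.\ $x$ and every $\xi\in\Lambda_x$, the vectors $g_j=Z_{s_j}(\xi)-e^{s_j}x$ have a subsequence converging to some $g$. Along a further subsequence, $Z_{s_j}^{-1}(e^{s_j}x+\cdot)$ converges locally uniformly to some $\iota_x\circ P$. Evaluating at $g_j$ gives $\xi=\iota_x(Pg)$. \qed

\section{Proof of Theorem~\ref{thm:jac}} \label{app:jac}
Put $J_s=\nabla Z_s(\xi)$. Then $\partial_s(J_s^\top J_s)=2J_s^\top\Sigma_sJ_s\ge0$. Hence the singular values are nondecreasing, and $\Gamma_s=(J_s^\top J_s)^{-1}$ decreases to a matrix $\Gamma(\xi)$. We must show that $\rank\Gamma=n(D(\xi))$.

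Write $\xi=\iota_x(g)$, and let $L=\nabla\iota_x(g)$ be the Euclidean derivative, which exists for a.e.\ $g$. The map $Z_s\circ\iota_x$ is $1$-Lipschitz. Therefore $LL^\top\le\Gamma_s$ for all $s$, so $LL^\top\le\Gamma$. Moreover, by the Poincar\'e inequality,
\begin{align*}
\int\rank L\,\dd\gamma_{n(x)}\ge\int|J_sL|^2\dd\gamma_{n(x)}\ge\Var_{\gamma_{n(x)}}(Z_s\circ\iota_x)\longrightarrow n(x).
\end{align*}
Thus $\rank L=n(x)$ almost everywhere. It now suffices to prove $\int|L|^2\dd\mu_0\ge\int\tr\Gamma\,\dd\mu_0$, which forces $LL^\top=\Gamma$. Every limit has the form $F=\iota_X\circ P$, so the left side equals $\EE\En(F)$.

For $0<\tau\le1$, let $G^\tau=e^{-\tau}G+U\sim\gamma$, with $U$ Gaussian and independent of $(X,G)$. Put
\begin{align*}
I_\tau(s)=\frac1{2\tau}\EE|F_s(G)-F_s(G^\tau)|^2.
\end{align*}
For $s\ge1$, the square-integrable vector $F_s(G)-F_{s-\tau}(G^\tau)$ is a function of $(Y_s,U)$. By symmetry and \eqref{eq:orth},
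\begin{align*}
I_\tau'(s)=\frac2\tau\EE\big[\dot F_s(G)\cdot(F_s(G)-F_s(G^\tau))\big]=\frac2\tau\EE\big[\dot F_s(G)\cdot(F_{s-\tau}(G^\tau)-F_s(G^\tau))\big].
\end{align*}
Hence, for $s\ge r\ge1$,
\begin{align*}
|I_\tau(s)-I_\tau(r)|\le2\int_{r-1}^\infty\|\dot F_a(G)\|_2^2\,\dd a=:\eps_r,
\end{align*}
and $\eps_r\to0$ by \eqref{eq:energy}. Let $s\to\infty$ along a sequence that defines $F$. By \eqref{eq:hermite}, the limit of $I_\tau(s)$ is at most $\EE\En(F)$. Next let $\tau\to0$. By \eqref{eq:hermite} again, $I_\tau(r)\to\EE\En(F_r)=\int\tr\Gamma_r\,\dd\mu_0$. Therefore $\EE\En(F)\ge\int\tr\Gamma\,\dd\mu_0-\eps_r$, and we let $r\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:geom}} \label{app:geom}
(i) Let $B\subset\{n=q\}$ be Borel. Take $h_s$ and $P_s$ from \eqref{eq:h}, or take both to be zero if $q=0$. Let $\Xi_s$ be the projection of $(\nabla h_s^\top h_s)(Y_s)$ onto the ball of radius $R$ about the origin. Since $\Xi_s$ and $F_s(G)$ are functions of $Y_s$,
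\begin{align*}
\int\ind_B(D)\tr\Sigma_s(Z_s)\,\dd\mu_0\le\EE\big[\ind_B(D(F_s(G)))\,|G-\Xi_s|^2\big].
\end{align*}
By \eqref{eq:h}, $(\nabla h_s^\top h_s)(Y_s)-P_s(X)^\top P_s(X)G\to0$ in probability. Use \eqref{eq:borel}, let $s\to\infty$, and then let $R\to\infty$. The upper limit of the left side is at most $(m-q)\mu(B)$. By Lemma~\ref{lem:basic}(i),
\begin{align}
\limsup_{s\to\infty}\int\ind_B(D)\,\frac1s\log\frac{p_0}{p_s(Z_s)}\,\dd\mu_0\le(m-q)\mu(B), \label{eq:dimbound}
\end{align}
and the integrand is nonnegative.

By Lemma~\ref{lem:basic}(ii) and the Borel--Cantelli lemma, almost surely $|Z_s-e^sD|\le s$ for all large integers $s$. For such $s$,
\begin{align*}
p_s(Z_s)\le\mu(\mathbb B(D,2se^{-s}))+e^{-s^2/2}.
\end{align*}
Fatou's lemma in \eqref{eq:dimbound} gives $\int_B\underline{\dim}_\mu\,\dd\mu\le(m-q)\mu(B)$. Since $B$ is arbitrary, (i) follows.

\medskip
(ii) We may assume that $k<m$. Cover $\mathcal M$ by countably many Borel pieces $B$, each with a map $\psi\in C_c^2(\RR^m;\RR^{m-k})$ such that $\psi=0$ and $\nabla\psi$ has full rank on $B$. Put
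\begin{align*}
\ell_s(\xi)=e^s\psi(e^{-s}Z_s(\xi)),\qquad\tilde\ell_s=\ell_s(F_s(G))=e^s\psi(X+e^{-s}G).
\end{align*}
Taylor's formula gives $\partial_s\tilde\ell_s=e^s\psi(X)+O(e^{-s}|G|^2)$. Each component of the first term has constant sign. Hence the arctangent of each component of $\tilde\ell_s$ has total variation at most $\pi+C|G|^2$ on $[0,\infty)$.

For any $C^1$ function $a$, we have
\begin{align*}
\frac{\dd}{\dd s}a(s,Z_s(\xi))=\EE\Big[\frac{\dd}{\dd s}a(s,Y_s)\ \Big|\ Y_s=Z_s(\xi)\Big].
\end{align*}
By Jensen's inequality, the arctangent of each component of $\ell_s$ also has finite expected total variation. Thus $\ell_s$ converges a.e.\ to a limit $\ell_\infty$ with values in $[-\infty,\infty]^{m-k}$.

On $\{X\in B\}$, we have $\tilde\ell_s\to\nabla\psi(X)G$. By \eqref{eq:borel}, for a.e.\ $x\in B$, the law of $\ell_\infty$ under $\kappa_x$ is that of $\nabla\psi(x)G$. For $\xi,\xi'\in\Lambda_x$, the mean value formula gives
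\begin{align*}
\ell_s(\xi)-\ell_s(\xi')=\nabla\psi(x)(Z_s(\xi)-Z_s(\xi'))+o(1).
\end{align*}
Let $\nabla\psi(x)^+$ be the pseudoinverse. Then $\nabla\psi(x)^+\ell_\infty$ is $1$-Lipschitz for $\rho$ on a set of full $\kappa_x$-measure, and its variance is $m-k$. By Theorem~\ref{thm:main}, this variance is at most $\frac12\iint\rho^2\dd\kappa_x\dd\kappa_x=n(x)$. \qed

\end{document}
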